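# THE GRAPHS RETURNED BY WASSERSTEIN NUCLEAR NORM SUMMARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graphs the Wasserstein robust nuclear norm summarization algorithm of de Roux and Velasco can return when nothing is assumed about the sample. We prove that a large radius forces clusters. A graph on $n$ vertices returned at radius $n/(2L)$ splits into at most $2^{(1/2+o(1))L^2}$ cliques, any two of which are joined completely or not at all. One of these cliques contains at least a fraction $2^{-(1/4+o(1))L^2}$ of the vertices. Both constants are optimal. In particular, the largest radius at which the algorithm can return a graph with pairwise distinct closed neighborhoods is $(1+o(1))\,n/(4\sqrt{\log_2 n})$.

## 1. Introduction

Let $B_1,\dots,B_N$ be graphs on $[n]$. We identify a graph with its adjacency matrix and put ones on the diagonal. Write $K$ for the set of symmetric $n\times n$ matrices with entries in $[0,1]$. De Roux and Velasco [4] propose to summarize the sample by a minimizer over $K$ of

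$$\Delta(A):=\frac1N\sum_{l=1}^N\|A-B_l\|_1+\delta\,\|2A-11^t\|_*,\tag{1}$$

where $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|_*$ is the nuclear norm. For a graph $A$, this quantity bounds the worst-case risk over a ball of radius $\delta$ in the Wasserstein metric induced by the spectral norm. They give an exact recovery guarantee for the stochastic block model with two clusters, at a radius proportional to $n$.

The method is meant for arbitrary random graphs, and (1) makes no reference to clusters. This suggests a converse question. Call a graph a *$\delta$-summary* if it minimizes (1) over $K$ for at least one sample, of any size. A graph which is not a $\delta$-summary cannot be recovered exactly at radius $\delta$ under any model.

**Problem 1.1.** *Must a $\delta$-summary consist of clusters? If so, how many can there be, and from which radius on are they forced to appear?*

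A *block* of a graph $A$ is a maximal set of vertices with identical rows, that is, with identical closed neighborhoods. Every block is a clique, and two blocks are joined completely or not at all. Let $k(A)$ be the number of blocks and let $b(A)$ be the size of the largest one. Throughout the article we put

$$L:=\frac{n}{2\delta}.$$

Our first result holds for all $n$ and $\delta$. It shows that, at a radius proportional to $n$, every graph returned has a bounded number of blocks.

**Theorem 1.2.** *Let $A$ be a graph on $[n]$.*

1. *If $A$ is a $\delta$-summary, then $k(A)\le 2^{L^2}$, and rows from different blocks differ in at least $n/L^2$ positions.*
2. *If every block of $A$ has at least $2\delta$ vertices, then $A$ is a $\delta$-summary.*

Our main result determines the exact exponents.

**Theorem 1.3.** *For every $\varepsilon>0$ the following statements hold once $n$ and $L$ both exceed a constant depending only on $\varepsilon$.*

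1. *Every $\delta$-summary $A$ satisfies*
$$k(A)\le 2^{(\frac12+\varepsilon)L^2}\qquad\text{and}\qquad b(A)\ge n\,2^{-(\frac14+\varepsilon)L^2}.$$
2. *There is a sample for which the unique minimizer of (1) is a graph $A$ with*
$$k(A)\ge\min\Big(\frac n{\log n},\,2^{(\frac12-\varepsilon)L^2}\Big)\qquad\text{and}\qquad b(A)\le\Big\lceil n\,2^{-(\frac14-\varepsilon)L^2}\Big\rceil .$$

**Corollary 1.4.** *The largest $\delta$ for which some $\delta$-summary on $[n]$ has pairwise distinct rows is*
$$(1+o(1))\,\frac{n}{4\sqrt{\log_2 n}}.$$

Minimizers with fractional entries also have a block structure, up to an error which is small in every entry.

**Proposition 1.5.** *Let $A\in K$ minimize (1) and let $\varepsilon>0$. There is a map $c:[n]\to[n]$ taking at most $4\exp(16L^4/\varepsilon^2)$ values such that $|A_{ij}-A_{c(i)c(j)}|\le\varepsilon$ for all $i,j$.*

One might try to prove Theorem 1.2(1) by showing that $2A-11^t$ has rank at most $L^2$. This is false: the rank can exceed $L^3/8$ (Proposition 4.1). We use instead a factorization of $2A-11^t$ in which similar rows receive similar vectors (Section 2). This lets us bound the entropy of a random block by observing its vector in Gaussian noise.

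The constants $\frac12$ and $\frac14$ come from a regularity lemma (Section 3.2). After $o(L^2)$ bits are revealed about each of two vertices, their adjacency essentially depends on only one of them. Section 4 turns this description into an extremal graph.

**1.1. Relation to previous work.** We know of no earlier treatment of Problem 1.1. Three lines of research are close to it.

1. *Convex clustering.* Programs combining the nuclear norm, the $\ell_1$ norm and often a box constraint are analyzed in [2, 3, 4, 12]. These works fix a planted partition and give conditions under which it is or is not recovered.

2. *Rank and distinct rows.* Kotlov and Lovász [9] proved that a graph of rank $r$ with distinct neighborhoods has $O(2^{r/2})$ vertices, and that this is attained. Kupavskii and Weltge [10] proved a rectangular version. If the constraint $A\in K$ is dropped from (1), the optimality conditions bound the rank by $L^2$, and [10] gives the exponent $\frac12$ for $k(A)$. With the constraint, that rank bound fails. In neither case does the rank give the exponent $\frac14$ for $b(A)$.

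3. *Approximate structure.* The weak regularity lemma [7] approximates any graph, with error $n^2/L$ in the cut norm, using $2^{O(L^2)}$ parts. Boolean matrices of bounded factorization norm or bounded normalized nuclear norm contain large constant submatrices [1]. Such hypotheses do not bound $k(A)$. For the edgeless graph, both norms of $2A-11^t$ are at most $3$, and there are $n$ blocks.

Our bounds concern exact blocks, need no model for the data and have optimal exponents. The proofs borrow several ideas. The balanced factorization in Lemma 2.3 is standard [14]. Deriving entropy inequalities by comparing estimation errors follows Verdú and Guo [16]. Lemma 3.2 adapts Rothvoss's proof [13] of a theorem of Lovett [11]. Decompositions which trade entropy for small covariance appear in [5, 6].

## 2. A factorization of the minimizers

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Frobenius norm and $|u|$ for the length of a vector. For a symmetric matrix $X$, the matrices $|X|$ and $\operatorname{sgn}X$ are defined by functional calculus, with $\operatorname{sgn}0=0$. The subdifferential $\partial\|X\|_*$ consists of the symmetric $G$ with $\|G\|\le1$ and $\langle G,X\rangle=\|X\|_*$. It contains $\operatorname{sgn}X$. Each of its elements agrees with $\operatorname{sgn}X$ on the range of $X$, so $GX=|X|$.

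Put $X=2A-11^t$ and $C=\frac1N\sum_l(2B_l-11^t)$. Since the $B_l$ have entries in $\{0,1\}$, every $A\in K$ satisfies

$$2\Delta(A)=n^2-\langle C,X\rangle+2\delta\|X\|_* .$$

When $A$ is a graph we write $H$ in place of $X$.

**Lemma 2.1.**

1. *A matrix $A\in K$ minimizes (1) if and only if there is $G\in\partial\|X\|_*$ such that $\Lambda:=C-2\delta G$ satisfies*
$$\Lambda_{ij}(X_{ij}-x)\ge0\qquad\text{for all } i,j \text{ and all } x\in[-1,1].\tag{2}$$
2. *A graph $A$ is a $\delta$-summary if and only if there is $G\in\partial\|H\|_*$ with*
$$n\,G_{ij}H_{ij}\le L\qquad\text{for all } i,j.\tag{3}$$
*In that case $A$ is a minimizer for the sample consisting of $A$ alone. It is the only minimizer if all the inequalities (3) are strict.*

*Proof.* Part (1) is the first-order condition for minimizing a finite convex function over a box.

For a graph, (2) says that $2\delta G_{ij}H_{ij}\le C_{ij}H_{ij}$. The right side is at most $1$, with equality when $C=H$. This proves the equivalence in part (2).

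Finally, every $A'\in K$ satisfies $2\Delta(A')-2\Delta(A)\ge\langle\Lambda,H-X'\rangle$, where $X'=2A'-11^t$. If all $\Lambda_{ij}H_{ij}$ are positive, this is positive for $A'\ne A$. $\square$

*Remark 2.2.* By (3), a $\delta$-summary is also a summary at every smaller radius. It tolerates noise as well. Suppose that, at each entry, at most a fraction $q<\frac12$ of the samples disagree with it. Then $C_{ij}H_{ij}\ge1-2q$, and the same proof shows that it is the unique minimizer at every positive radius below $(1-2q)\delta$.

Condition (3) is one-sided, so it does not directly bound $\|G\|_2$ or the rank of $H$. It does bound the following vectors. Let $S$ be the symmetric orthogonal matrix equal to $\operatorname{sgn}X$ on the range of $X$ and to the identity on its kernel. Define

$$u_i:=|X|^{1/2}e_i,\qquad v_i:=Su_i .$$

Then $\langle u_i,v_j\rangle=X_{ij}$ and $\sum_jv_jv_j^t=|X|=S|X|S$. Since $X$ and $|X|^{1/2}$ have the same kernel, $u_i=u_{i'}$ exactly when rows $i$ and $i'$ of $X$ agree.

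**Lemma 2.3.** *If $A$ minimizes (1), then $|u_i|^2=|v_i|^2\le L$ for all $i$, and*
$$|u_i-u_{i'}|^2\le\frac Ln\sum_j(X_{ij}-X_{i'j})(C_{ij}-C_{i'j})\qquad\text{for all } i,i'.\tag{4}$$

*Proof.* We have $|X|=GX$ and $G=\frac Ln(C-\Lambda)$. Taking $x=0$ in (2) gives

$$|u_i|^2=\frac Ln\sum_j(C_{ij}-\Lambda_{ij})X_{ij}\le L.$$

Similarly, $|u_i-u_{i'}|^2=\sum_j(X_{ij}-X_{i'j})(G_{ij}-G_{i'j})$. Adding two instances of (2) gives $(X_{ij}-X_{i'j})(\Lambda_{ij}-\Lambda_{i'j})\ge0$, which proves (4). $\square$

For a $\delta$-summary we always apply this lemma with $C=H$, as Lemma 2.1 allows.

## 3. Entropy bounds on the blocks of a summary

In Section 3.1 we convert (4) into an entropy inequality, which already proves Theorem 1.2. Section 3.2 contains the regularity lemma, and Section 3.3 combines the two. We write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{Inf}(\cdot\,;\cdot)$ for mutual information. Logarithms without a subscript are natural.

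**3.1. Counting blocks through a Gaussian channel.** Let $U$ be a random vector with finitely many values. Let $Y_\tau=\sqrt\tau\,U+Z$, where $Z$ is an independent standard Gaussian vector. The theorem of Guo, Shamai and Verdú [8] states that

$$\operatorname{Inf}(U;Y_T)=\frac12\int_0^T\mathbb E\big|U-\mathbb E[U\mid Y_\tau]\big|^2\,d\tau.\tag{5}$$

As $T\to\infty$, the left side tends to $\operatorname{Ent}(U)$.

We apply this to $U=u_I$, where $I$ is a random vertex with any distribution. Let $\mu(\tau)$ be the integrand in (5), and let $\mu_j(\tau)=\mathbb E\operatorname{Var}(X_{Ij}\mid Y_\tau)$. Averaging (4) over two conditionally independent copies of $I$ given $Y_\tau$, we obtain

$$\mu(\tau)\le\frac Ln\sum_j\mathbb E\operatorname{Cov}(X_{Ij},C_{Ij}\mid Y_\tau).\tag{6}$$

For a $\delta$-summary we have $C=X=H$, and therefore

$$\operatorname{Ent}(u_I)\le\frac Ln\sum_j\frac12\int_0^\infty\mu_j(\tau)\,d\tau.\tag{7}$$

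*Proof of Theorem 1.2.* (1) Let $I$ be uniform on a set containing one vertex of each block, so that $\operatorname{Ent}(u_I)=\log k(A)$. The scalar $\langle Y_\tau,v_j\rangle$ equals $\sqrt\tau H_{Ij}$ plus independent Gaussian noise of variance $|v_j|^2$. Estimating $H_{Ij}$ from this scalar alone cannot decrease the error. Applying (5) to $H_{Ij}$ and rescaling $\tau$ gives

$$\frac12\int_0^\infty\mu_j(\tau)\,d\tau\le|v_j|^2\operatorname{Ent}(H_{Ij})\le L\log2 .$$

Thus (7) yields $k(A)\le2^{L^2}$.

Suppose that rows $i$ and $i'$ differ in $d\ge1$ positions, and let $j$ be one of them. By Lemma 2.3,
$$4=\langle u_i-u_{i'},v_j\rangle^2\le\frac{4dL}{n}\cdot L,$$
so $d\ge n/L^2$.

(2) Let $Q$ be the orthogonal projection onto the vectors which are constant on blocks. The matrix $G=\operatorname{sgn}H$ satisfies $G=QGQ$. Hence $|G_{ij}|\le|Qe_i|\,|Qe_j|\le1/(2\delta)$, which implies (3). $\square$

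*Proof of Proposition 1.5.* Choose a maximal set of vertices whose rows in $X$ are pairwise more than $\varepsilon$ apart in the maximum norm, and let $k$ be its size. Let $c(i)$ be a chosen vertex whose row is within $\varepsilon$ of row $i$. By symmetry $|X_{ij}-X_{c(i)c(j)}|\le2\varepsilon$, so it suffices to bound $k$.

Let $I$ be uniform on the chosen vertices. The estimator $\langle Y_\tau,v_j\rangle/\sqrt\tau$ shows that $\mu_j(\tau)\le L/\tau$. Since $|C_{Ij}|\le1$, inequality (6) and Cauchy–Schwarz give $\mu(\tau)\le L^{3/2}\tau^{-1/2}$.

Take $\sqrt T=8L^{5/2}/\varepsilon^2$, so that $\mu(T)\le\varepsilon^2/(8L)$. The chosen vectors $u_i$ are pairwise more than $\varepsilon/\sqrt L$ apart. By Markov's inequality, the one nearest to $\mathbb E[u_I\mid Y_T]$ equals $u_I$ with probability at least $\frac12$. Fano's inequality and (5) now give

$$\tfrac12\log k-\log2\le\operatorname{Inf}(u_I;Y_T)\le L^{3/2}\sqrt T=8L^4/\varepsilon^2.\qquad\square$$

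To improve the exponent in Theorem 1.2, we discard the part of $v_j$ along which $u_I$ hardly varies.

**Lemma 3.1.** *Let $A$ be a $\delta$-summary, $I$ a random vertex, $P$ an orthogonal projection and $0<\gamma\le1$. Let $s_j$ be the standard deviation of $\langle u_I,v_j-Pv_j\rangle$. Then*
$$\operatorname{Ent}(u_I)\le\frac Ln\sum_j|Pv_j|^2\operatorname{Ent}(H_{Ij})+L^2\Big(3\gamma+\frac1{\gamma^2n}\sum_js_j\Big).$$

*Proof.* Fix $j$. Add to $\langle Y_\tau,Pv_j\rangle$ a suitable constant and independent Gaussian noise of variance $\gamma L$. The result has the form
$$\sqrt\tau\,(H_{Ij}-\zeta_I)+\sigma g,$$
where $\mathbb E\zeta_I^2=s_j^2$, $\sigma^2=|Pv_j|^2+\gamma L$, and $g$ is a standard Gaussian independent of $I$.

Apply to this observation the estimator of $H_{Ij}$ which is optimal when $\zeta=0$. Its squared error lies in $[0,4]$. Given $I$, deleting $\zeta_I$ changes the law of the observation by at most $\sqrt\tau|\zeta_I|/(2\sigma)$ in total variation. Hence $\mu_j(\tau)$ exceeds the optimal error for $\zeta=0$ by at most $2s_j\sqrt{\tau/(\gamma L)}$. By (5),

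$$\frac12\int_0^{L/\gamma}\mu_j(\tau)\,d\tau\le\sigma^2\operatorname{Ent}(H_{Ij})+\frac{Ls_j}{\gamma^2}\le|Pv_j|^2\operatorname{Ent}(H_{Ij})+\gamma L+\frac{Ls_j}{\gamma^2}.$$

For larger $\tau$, estimate $H_{Ij}$ by the sign of $\langle Y_\tau,v_j\rangle$. This gives $\mu_j(\tau)\le2e^{-\tau/(2L)}$, so
$$\frac12\int_{L/\gamma}^\infty\mu_j(\tau)\,d\tau\le2Le^{-1/(2\gamma)}\le2\gamma L.$$
Substituting both bounds in (7) proves the lemma. $\square$

**3.2. A regularity lemma for sign matrices.** Fix a $\delta$-summary with $L\ge2$. All implied constants below are absolute. For a distribution $\rho$ on $[n]$ define

$$\Sigma(\rho):=L\cdot\operatorname{Cov}_{I\sim\rho}(u_I),$$

so that $\operatorname{Tr}\Sigma(\rho)\le L^2$. If $I\sim\rho$ and $J\sim\rho'$ are independent, then

$$\operatorname{Tr}\big(\Sigma(\rho)\,S\,\Sigma(\rho')\,S\big)=L^2\,\mathbb E\langle u_I-\mathbb Eu_I,\;v_J-\mathbb Ev_J\rangle^2\le L^2\operatorname{Var}(H_{IJ}).\tag{8}$$

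The inequality holds because centering in both variables is an orthogonal projection which annihilates constants.

**Lemma 3.2.** *For any distributions $\rho,\rho'$ on $[n]$ there are random variables $(I,J)\sim\rho\otimes\rho'$ and $W$, the latter with finitely many values, such that:*

1. *$I$ and $J$ are independent given $W$;*
2. *$\mathbb E\operatorname{Var}(H_{IJ}\mid W)\le4/L$;*
3. *$\operatorname{Inf}\big((I,J);W\big)=O(L\log L)$.*

*Proof.* Divide the vectors $u_i$ and $v_j$ by $\sqrt L$ and add one new coordinate for each family. This gives unit vectors with $\langle\hat u_i,\hat v_j\rangle=H_{ij}/L$. Let $r=\lceil2L\log L\rceil$. Take independent standard Gaussian vectors $g_1,\dots,g_r$ and an independent uniform sign $\sigma$. Put

$$R=\{i:\langle g_l,\hat u_i\rangle>0\text{ for all }l\},\qquad R'=\{j:\sigma\langle g_l,\hat v_j\rangle>0\text{ for all }l\},$$

and let $W=(\sigma,R,R')$. With $\theta=\frac2\pi\arcsin\frac1L\ge\frac1{2L}$, the formula for Gaussian orthant probabilities gives

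$$\mathbb P\{i\in R,\ j\in R'\mid\sigma\}=4^{-r}(1+\sigma H_{ij}\theta)^r .$$

The average over $\sigma$ is a number $p\ge4^{-r}$ which does not depend on $(i,j)$.

Draw $(I,J)\sim\rho\otimes\rho'$ independently of $W$, and then condition on the event $\{I\in R,\ J\in R'\}$. Since $p$ is constant, the law of $(I,J)$ does not change. Given $W$, it is the product of the normalized restrictions of $\rho$ to $R$ and of $\rho'$ to $R'$. This proves (1).

After conditioning, $\mathbb P\{H_{IJ}\ne\sigma\}\le(1-\theta)^r\le1/L$, which proves (2). The law of $W$ given $(I,J)$ has density at most $1/p$ with respect to its original law. The mutual information is therefore at most $r\log4$, which proves (3). $\square$

For $\Sigma\succeq0$ let $\phi(\Sigma)=\log\det(\mathrm{Id}+\Sigma)$. This function is concave and increasing, and $0\le\phi(\Sigma)\le\operatorname{Tr}\Sigma$.

**Lemma 3.3.** *If $\Sigma,\Sigma'\succeq0$, then*
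$$\frac{\operatorname{Tr}(\Sigma\Sigma')}{(1+\|\Sigma\|)(1+\|\Sigma'\|)}\le\phi(\Sigma)+\phi(\Sigma')-\phi(\Sigma+\Sigma')\le\operatorname{Tr}(\Sigma\Sigma').$$

*Proof.* Let $D=\Sigma^{1/2}\Sigma'(\mathrm{Id}+\Sigma')^{-1}\Sigma^{1/2}$, so that $0\preceq D\preceq\Sigma$. Sylvester's determinant identity gives $\phi(\Sigma+\Sigma')=\phi(\Sigma')+\phi(\Sigma-D)$. The middle expression is therefore

$$\phi(\Sigma)-\phi(\Sigma-D)=\int_0^1\operatorname{Tr}\big(D(\mathrm{Id}+\Sigma-xD)^{-1}\big)\,dx .$$

This lies between $\operatorname{Tr}D/(1+\|\Sigma\|)$ and $\operatorname{Tr}D$. In turn, $\operatorname{Tr}D$ lies between $\operatorname{Tr}(\Sigma\Sigma')/(1+\|\Sigma'\|)$ and $\operatorname{Tr}(\Sigma\Sigma')$. $\square$

The variable $W$ in Lemma 3.2 depends on both vertices. The next theorem makes the left side of (8) small using information about each vertex separately.

**Theorem 3.4.** *Let $L$ be sufficiently large and put $\gamma=L^{-1/18}$. Every distribution $\pi$ on $[n]$ is a finite mixture $\sum_yw_y\pi_y$ such that, with $\Sigma_y=\Sigma(\pi_y)$:*

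1. *$\sum_yw_y\operatorname{Ent}(\pi_y)\ge\operatorname{Ent}(\pi)-2\gamma L^2$;*
2. *$\operatorname{Tr}(\Sigma_yS\Sigma_{y'}S)\le\gamma^{14}L^2$ for all $y,y'$.*

*Proof.* Consider the continuous function

$$\Psi(\rho)=\gamma\big(\operatorname{Tr}\Sigma(\rho)+\phi(\Sigma(\rho))\big)-\operatorname{Ent}(\rho).$$

The convex hull of its graph is compact. Hence, among all representations of $\pi$ as a mixture, finite or not, the average of $\Psi$ is minimized by a finite one with positive weights. Fix such a representation. Comparing it with the trivial mixture proves (1).

Let $I\sim\pi_y$, and let $W$ be any random variable defined jointly with $I$. Write $\Sigma_{y,W}$ for $L$ times the conditional covariance of $u_I$ given $W$. Splitting $\pi_y$ according to $W$ cannot lower the average of $\Psi$, so

$$\big[\operatorname{Tr}\Sigma_y-\mathbb E\operatorname{Tr}\Sigma_{y,W}\big]+\big[\phi(\Sigma_y)-\mathbb E\,\phi(\Sigma_{y,W})\big]\le\frac{\operatorname{Inf}(I;W)}{\gamma}.\tag{9}$$

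Both brackets are nonnegative, because $\mathbb E\Sigma_{y,W}\preceq\Sigma_y$. We use (9) twice.

First, let $x$ be a unit eigenvector of $\Sigma_y$ with eigenvalue $\lambda>0$. Let $W$ be $\langle u_I,x\rangle$ plus independent Gaussian noise of the same variance. Then $\operatorname{Inf}(I;W)\le\frac12\log2$. The best affine estimator of $\langle u_I,x\rangle$ from $W$ halves the variance, so the first bracket is at least $\lambda/2$. Thus

$$\|\Sigma_y\|\le1/\gamma\qquad\text{for all }y.\tag{10}$$

Second, fix $y,y'$ and take $(I,J,W)$ from Lemma 3.2, with $\rho=\pi_y$ and $\rho'=\pi_{y'}$. Put $\Sigma=\Sigma_y$ and $\Sigma'=S\Sigma_{y'}S$. Let $\Sigma_W$ and $\Sigma'_W$ be $L$ times the conditional covariances of $u_I$ and $v_J$. Applying (8) conditionally on $W$ gives $\mathbb E\operatorname{Tr}(\Sigma_W\Sigma'_W)\le4L$.

The function $\phi$ is invariant under conjugation by $S$. Using concavity, then Lemma 3.3, and then (9) for both $I$ and $J$, we find

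$$\begin{aligned}\phi(\Sigma+\Sigma')&\ge\mathbb E\,\phi(\Sigma_W+\Sigma'_W)\\&\ge\mathbb E\,\phi(\Sigma_W)+\mathbb E\,\phi(\Sigma'_W)-4L\\&\ge\phi(\Sigma)+\phi(\Sigma')-O(\gamma^{-1}L\log L).\end{aligned}$$

The lower bound in Lemma 3.3 and (10) now give

$$\operatorname{Tr}(\Sigma\Sigma')=O(\gamma^{-3}L\log L)=O(L^{21/18}\log L).$$

For large $L$ this is at most $L^{22/18}=\gamma^{14}L^2$. $\square$

Each part of the next corollary will save a factor of two in the exponent. For $I\sim\pi_y$, write $h_y(j)=\operatorname{Ent}(H_{Ij})$ and $E_y=\operatorname{Ent}(u_I)$.

**Corollary 3.5.** *The mixture in Theorem 3.4 has the following properties.*

1. *There are $\beta_1,\dots,\beta_n\in[0,1]$ with $\frac1n\sum_j\beta_j\le\frac{1+\gamma}2$, and numbers $r_y\ge0$ with $\sum_yw_yr_y\le4\gamma$, such that*
$$E_y\le L^2\Big(\frac1n\sum_j\beta_jh_y(j)+r_y\Big)\qquad\text{for all }y.\tag{11}$$
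2. *For all $y,y'$, at least one of $\mathbb E_{J\sim\pi_{y'}}h_y(J)$ and $\mathbb E_{J\sim\pi_y}h_{y'}(J)$ is at most $\gamma$.*

*Proof.* (1) Let $\bar\Sigma=\sum_yw_y\Sigma_y$. Let $P$ be its spectral projection for the eigenvalues greater than $\gamma^6$, and put $P'=SPS$. Since $P\preceq\gamma^{-6}\bar\Sigma$, Theorem 3.4 gives $\operatorname{Tr}(PP')\le\gamma^2L^2$.

The eigenvalues of $P+P'$ which exceed $1$ have the form $1+\cos\vartheta$, where $\vartheta$ is a principal angle between the two ranges. The positive part $F$ of $P+P'-\mathrm{Id}$ therefore satisfies $\|F\|_2^2=\operatorname{Tr}(PP')$. Since $\operatorname{Tr}|H|\le nL$ and $\|H\|_2=n$,

$$2\sum_j|Pv_j|^2=\operatorname{Tr}\big((P+P')|H|\big)\le\operatorname{Tr}|H|+\|F\|_2\|H\|_2\le(1+\gamma)nL .$$

Set $\beta_j=|Pv_j|^2/L$ and apply Lemma 3.1 to each $\pi_y$. The resulting standard deviations $s_{y,j}$ satisfy

$$\sum_yw_ys_{y,j}^2=\frac1L\,(v_j-Pv_j)^t\,\bar\Sigma\,(v_j-Pv_j)\le\gamma^6 .$$

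Hence $\sum_yw_ys_{y,j}\le\gamma^3$, and the error terms $r_y=3\gamma+\frac1{\gamma^2n}\sum_js_{y,j}$ average at most $4\gamma$.

(2) Take independent $I,I',I''\sim\pi_y$ and $J,J',J''\sim\pi_{y'}$. The alternating sum

$$H_{IJ}-H_{I'J}-H_{IJ'}+H_{I'J'}=\langle u_I-u_{I'},v_J-v_{J'}\rangle$$

is an even integer. By (8) and Theorem 3.4, its second moment is at most $4\gamma^{14}$. It is thus nonzero with probability at most $\gamma^{14}$.

The events $\{H_{IJ''}\ne H_{I'J''}\}$ and $\{H_{I''J}\ne H_{I''J'}\}$ are independent. Call their probabilities $p$ and $p'$. Suppose that both occur, and that the alternating sums on $(I,I')\times(J,J'')$ and on $(I,I'')\times(J,J')$ vanish. Then $H_{I'J}=H_{IJ'}=-H_{IJ}$. The alternating sum on $(I,I')\times(J,J')$ is then $3H_{IJ}+H_{I'J'}\neq0$. It follows that
$$pp'\le3\gamma^{14}\le\gamma^4,$$
so one of $p,p'$ is at most $\gamma^2$.

A Bernoulli variable with mean $q$ has entropy at most $2\log2\,\sqrt{q(1-q)}\le\sqrt{2q(1-q)}$. By Jensen's inequality, the two expectations in the statement are at most $\sqrt p$ and $\sqrt{p'}$ respectively. $\square$

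**3.3. The sharp upper bounds.** We apply the regularity lemma to two different distributions.

*Proof of Theorem 1.3(1).* First let $\pi$ be uniform on a set containing one vertex of each block. Then $E_y=\operatorname{Ent}(\pi_y)$. Theorem 3.4(1), inequality (11) and the bound $h_y(j)\le\log2$ give

$$\log k(A)\le2\gamma L^2+\sum_yw_yE_y\le\Big(\frac{1+\gamma}2\log2+6\gamma\Big)L^2 .$$

Since $\gamma\to0$ as $L\to\infty$, this proves the bound on $k(A)$.

Now let $\pi$ be uniform on $[n]$, and put $d_y=\log n-\operatorname{Ent}(\pi_y)\ge0$. Then $\sum_yw_yd_y\le2\gamma L^2$. The vector $u_I$ determines the block of $I$, so $\operatorname{Ent}(\pi_y)\le E_y+\log b(A)$.

Define $\alpha_y=\mathbb E_{J\sim\pi_y}\beta_J+c$, where $c\in[0,1]$ is chosen so that $\sum_yw_y\alpha_y=\frac{1+\gamma}2$. Let $T_{yy'}=1$ if $\mathbb E_{J\sim\pi_{y'}}h_y(J)>\gamma$, and let $T_{yy'}=0$ otherwise. By Corollary 3.5(2), $T_{yy'}+T_{y'y}\le1$ for all $y,y'$.

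The uniform average over $j$ in (11) can be split according to the same mixture. For every $y$ this gives

$$\log\frac n{b(A)}\le d_y+L^2\Big(r_y+\gamma+\log2\sum_{y'}w_{y'}\alpha_{y'}T_{yy'}\Big).$$

Multiply by $w_y\alpha_y$ and sum over $y$. We have $0\le\alpha_y\le2$ and

$$\sum_{y,y'}w_y\alpha_y\,w_{y'}\alpha_{y'}\,T_{yy'}\le\frac12\Big(\frac{1+\gamma}2\Big)^2 .$$

Therefore

$$\frac{1+\gamma}2\,\log\frac n{b(A)}\le\Big(\frac{\log2}2\Big(\frac{1+\gamma}2\Big)^2+14\gamma\Big)L^2 ,$$

and hence $\log_2(n/b(A))\le(\frac14+O(\gamma))L^2$. $\square$

## 4. Extremal summaries

The last proof suggests what an extremal graph should look like. The vertices are divided into groups, and a tournament decides which of two groups controls the edges between them. We show that one such graph attains both exponents. We then give the example of large rank.

**4.1. A construction from tournaments.** Let $m\ge4$ be even. Take a regular tournament on $\{1,\dots,m-1\}$ and add an element $0$ with $0\to h$ for every $h\ge1$. Each $h\ge1$ then has in-degree $m/2$ and out-degree $m/2-1$.

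A *type* consists of:

1. a group $g\in\{0,\dots,m-1\}$;
2. a label $c\in[m]$, if $g\ne0$;
3. for each $h$ with $g\to h$, a vector $z^h\in\{\pm1\}^m$ whose coordinates sum to zero.

Given an assignment of types to the vertices, define a symmetric sign matrix $H$ as follows. If $i$ and $j$ lie in the same group, then $H_{ij}=1$. If the group of $i$ points to the group $h$ of $j$, and $j$ has label $c$, then $H_{ij}$ is coordinate $c$ of the vector $z^h$ of $i$. The diagonal of $H$ is $1$, so $A=\frac12(H+11^t)$ is a graph.

*Proof of Theorem 1.3(2).* Assume first that $L\le\log n$. Let $m$ be the largest even integer with $\sqrt2\,m\le L$, and put $L_0=\sqrt{2m(m-1)}$. Then $m\le L_0\le L-\frac12$.

*Step 1: a factorization of $H$.* Let $V\subset\mathbb R^m$ be the subspace of vectors with sum zero. To each type attach the vector
$$f=\big(o,(p^h),(q^h)\big)\in\mathbb R^m\oplus V^{m-1}\oplus V^{m-1},$$
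where, for $1\le h\le m-1$,

$$o=\sqrt m\,e_g,\qquad p^h=\mathbf 1_{\{g=h\}}\,(m\,e_c-1),\qquad q^h=\mathbf 1_{\{g\to h\}}\sqrt{\tfrac{2(m-1)}m}\;z^h .$$

Different types have different vectors, and $|f|^2\le3m^2$. Directly from the definition of $H$,

$$H_{ij}=\frac1m\langle o_i,o_j\rangle+\frac1{L_0}\sum_h\big(\langle q_i^h,p_j^h\rangle+\langle p_i^h,q_j^h\rangle\big)=:f_i^tMf_j .$$

The symmetric matrix $M$ has eigenvalues $1/m$ and $\pm1/L_0$. Its sign is obtained by deleting the factors $1/m$ and $1/L_0$. Consequently

$$H_{ij}\cdot f_i^t(\operatorname{sgn}M)f_j=\begin{cases}m,&\text{if } i,j\text{ lie in the same group},\\ L_0,&\text{otherwise.}\end{cases}\tag{12}$$

Choose $g$ uniformly, and then a type uniformly within group $g$. Given $g$, the nonzero vectors among the $p^h$ and $q^h$ are independent and centered. The vector $me_c-1$ has covariance $m\,\mathrm{Id}_V$, and $z^h$ has covariance $\frac m{m-1}\mathrm{Id}_V$. Since $\mathbb P\{g=h\}=\frac1m$ and $\mathbb P\{g\to h\}=\frac12$, we get $\mathbb E\,ff^t=\mathrm{Id}$.

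*Step 2: choosing the vertices.* Let $\nu_g$ be the number of types in group $g$. As $L\to\infty$,

$$\nu_0=\binom m{m/2}^{m-1}=2^{(\frac12+o(1))L^2},\qquad\nu_g=m\binom m{m/2}^{m/2-1}=2^{(\frac14+o(1))L^2}\quad(g\ge1).$$

Divide $[n]$ into $m$ groups whose sizes $n_g$ differ by at most one. In group $g$, use every type $\lfloor n_g/\nu_g\rfloor$ times, and draw the remaining types uniformly without replacement.

Let $\Gamma=\frac1n\sum_if_if_i^t$. Then $\|\mathbb E\Gamma-\mathrm{Id}\|_2\le3m^3/n$. Sampling without replacement does not increase the variance of a sum, so $\mathbb E\|\Gamma-\mathbb E\Gamma\|_2^2\le9m^4/n$. We can therefore fix an assignment with

$$\eta:=\|\Gamma-\mathrm{Id}\|_2\le6m^3/\sqrt n\le6m^3e^{-L/2}.$$

*Step 3: the certificate.* Let $F$ be the matrix with rows $f_i^t$. The columns of $F\Gamma^{-1/2}/\sqrt n$ are orthonormal, so

$$n\operatorname{sgn}H=F\,\Gamma^{-1/2}\operatorname{sgn}\big(\Gamma^{1/2}M\Gamma^{1/2}\big)\,\Gamma^{-1/2}F^t .$$

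If two symmetric matrices $M_1,M_2$ have no eigenvalues in $(-a,a)$, expanding in their two eigenbases shows that
$$\|\operatorname{sgn}M_1-\operatorname{sgn}M_2\|_2\le\|M_1-M_2\|_2/a.$$
The eigenvalues of $mM$ have absolute values in $[1/\sqrt2,1]$. Hence the matrix between $F$ and $F^t$ above is within $O(\eta)$ of $\operatorname{sgn}M$. By (12), for large $L$,

$$n\,(\operatorname{sgn}H)_{ij}H_{ij}\le L_0+O(m^2\eta)<L .$$

Lemma 2.1 shows that $A$ is the unique minimizer for the sample consisting of $A$ alone.

*Step 4: the blocks.* Since $\Gamma$ and $M$ are invertible, two vertices have equal rows exactly when they have the same type. Thus

$$k(A)\ge\min(n_0,\nu_0),\qquad b(A)\le\max_g\lceil n_g/\nu_g\rceil .$$

As $n_0\ge\lfloor n/m\rfloor\ge n/\log n$, these are the required bounds.

Finally, if $L>\log n$, carry out the construction with $\log n$ in place of $L$. For large $n$ every $\nu_g$ exceeds $n$, so $k(A)=n$ and $b(A)=1$. The strict inequalities (3) persist when $L$ increases. $\square$

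*Proof of Corollary 1.4.* If a $\delta$-summary has distinct rows, then $n\le2^{L^2}$ by Theorem 1.2, so $L\to\infty$ with $n$. Theorem 1.3(1) with $b(A)=1$ then gives $L^2\ge(4-o(1))\log_2n$. Conversely, Theorem 1.3(2) provides such a summary as soon as $(\frac14-\varepsilon)L^2\ge\log_2n$. Substituting $\delta=n/(2L)$ finishes the proof. $\square$

**4.2. Summaries of large rank.** We use the regular two-graphs of Taylor [15]. For every odd prime power $q$ there is a symmetric matrix $Q$ of order $q^3+1$, with zero diagonal and all other entries $\pm1$, whose only eigenvalues are $q^2$ and $-q$.

**Proposition 4.1.** *Let $q$ be an odd prime power, let $L=2q$, and let $n$ be a multiple of $q^3+1$. There is a $\delta$-summary $A$ on $[n]$ such that $2A-11^t$ has rank $q^3+1>L^3/8$.*

*Proof.* First let $n=q^3+1$ and $H=\mathrm{Id}+Q$. The eigenvalues of $H$ are $q^2+1$ and $1-q$. Hence $H$ is invertible and

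$$G:=\operatorname{sgn}H=\frac{2Q-(q^2-q)\,\mathrm{Id}}{q^2+q}.$$

The products $G_{ii}H_{ii}$ are negative. For $i\ne j$ we have $nG_{ij}H_{ij}=2(q^3+1)/(q^2+q)<2q$. Thus (3) holds.

For $n=r(q^3+1)$, replace $H$ and $G$ by $H\otimes11^t$ and $\frac1rG\otimes11^t$, where $11^t$ has order $r$. This preserves both the rank and (3). $\square$

*Remark 4.2.* For these $L$ and $n$, the largest rank of $2A-11^t$ over all $\delta$-summaries lies between $L^3/8$ and $2^{(1/2+o(1))L^2}$. We do not know whether it is bounded by a polynomial in $L$. We also do not know whether the exponent $L^4$ in Proposition 1.5 is optimal.
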